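# Optimal Estimation of Kernel Matrix Spectral Norm using Random Features and Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how to estimate the spectral norm of an n-by-n kernel matrix $K$ to a small relative error without assuming that the norm is large. Let $r = n/\|K\|$. The known guarantees for general shift-invariant kernels need at least order $r^2$ evaluations of the kernel or of its random features, which is quadratic in n in the worst case. For every such kernel with nonnegative values and any fixed accuracy, we show that $\tilde O(r^{3/2})$ evaluations suffice. A variant runs in $\tilde O(r^{1.77})$ total time.**

**Our estimator uses random features only to locate the large entries of the matrix. It absorbs these entries into a resolvent and measures the remaining entries with sparse vectors drawn by random walks. We also prove that every adaptive algorithm needs $\Omega(r^{3/2}/\ln r)$ evaluations, so the exponent 3/2 is optimal.**

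***Index Terms*—random feature, kernel matrix, spectral norm, query complexity**

## I. Introduction

The spectral norm of a kernel matrix enters the analysis of many kernel methods [1]. Given n data points with kernel matrix $K$, how much work does it take to estimate $\|K\|$ to relative error $\varepsilon$? Power iteration needs all $n^2$ entries. Faster methods depend on the effective rank $r=n/\|K\|$, which lies in $[1,n]$ when $K$ has unit diagonal.

Cao, Shafaei, Yang and Lan [2] estimate $\|K\|$ by $\|Z\|^2$, where $Z$ is an n-by-q matrix of random features [3]. Their main theorem gives an absolute error of order $n\sqrt{\ln n/q}$, so it guarantees relative error $\varepsilon$ once $q$ is of order $r^2\ln n/\varepsilon^2$. The bound of Tropp [4, Sec. 6.5] lowers this to $r\ln n/\varepsilon^2$. The factor $r$ is inherent to this estimator, because $\mathbb E\|Z\|^2\ge\mathbb E\|Z\|_F^2/q=(r/q)\|K\|$. Other general methods sample entries of $K$ [5], [6], [7]. When $\|K\|=O(1)$, all these guarantees cost $\Omega(n^2)$. Subquadratic algorithms are known for kernels that have a fast density estimation data structure [8], [9], but such a structure has to be designed for the kernel at hand.

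This paper breaks the quadratic barrier for all nonnegative shift-invariant kernels, using only their values and their random features. The key idea is that about $\sqrt r$ features, far too few to approximate the norm, are enough to reveal where the large entries are. The other entries are small enough to be sampled. To our knowledge, no subquadratic relative-error guarantee was known in this generality.

TABLE I. Notations for Matrices M and M′

| Notation | Meaning |
|---|---|
| $M(i,j)$, $M_{i:}$, $M_{:j}$ | an entry, a row, a column |
| $\Vert M\Vert$, $\Vert M\Vert_F$ | spectral norm, Frobenius norm |
| $\lambda_1(M)$ | largest eigenvalue |
| $M\le M'$ | entrywise order |
| $M\preceq M'$ | positive semidefinite order |

We make three contributions. First, we estimate $\|K\|$ from $\tilde O(r^{3/2}/\varepsilon^7)$ evaluations without knowing $r$, and we give a tradeoff between feature evaluations and kernel evaluations. Second, we obtain a total running time of $\tilde O(r^{1.77})\,\mathrm{poly}(1/\varepsilon)$. Finally, for fixed accuracy we show that the evaluation count is optimal up to logarithms, and so is the tradeoff for up to $\sqrt r$ features.

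## II. Kernel Matrix Spectral Norm Approximation with Relative Error

This section presents our guarantee and compares it with earlier ones. Matrix notations are in Table I.

Let $x_1,\dots,x_n\in\mathbb R^p$ and $K(i,j)=k(x_i,x_j)$. As in [2], [3], $k$ is a bounded shift-invariant kernel, scaled so that $k(x,x')=\mathbb E\cos(w^T(x-x'))$ for a random vector $w$. A random feature is $f(x)=\sqrt2\cos(w^Tx+b)$, with $b$ uniform in $[0,2\pi]$ and independent of $w$. We only use the properties

$$k(x,x)=1,\qquad \mathbb E f(x)f(x')=k(x,x'),\qquad |f(x)|\le\sqrt2. \tag{1}$$

Let $f_1,f_2,\dots$ be i.i.d. features. A *feature evaluation* returns one value $f_l(x_i)$, and a *kernel evaluation* returns one entry of $K$. Running time counts evaluations, arithmetic operations and random draws at unit cost. For common kernels, it should be multiplied by $O(p)$. The notation $\tilde O$ hides powers of $\ln(r/(\varepsilon\delta))$, where $\delta$ is the failure probability.

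By the Perron–Frobenius theorem, symmetric matrices $0\le M\le M'$ satisfy $\|M\|=\lambda_1(M)\le\|M'\|$, and $M$ has a nonnegative top eigenvector. We need two more tools. The first is a standard form of an inequality of Rudelson [10].

**Lemma II.1** (Rudelson's Inequality). *Let $v_1,\dots,v_N$ be independent random vectors with $\|v_i\|^2\le\gamma$. Put $\Sigma=\sum_i\mathbb Ev_iv_i^T$ and $\alpha=8\gamma\ln(2N)$. Then*

$$\mathbb E\Big\|\sum_i v_iv_i^T-\Sigma\Big\|\le\sqrt{\alpha\|\Sigma\|}+\alpha. \tag{2}$$

*Proof.* Call the left side $\Delta$. Symmetrize, and apply the bound for matrix Rademacher series [4, Theorem 4.1.1] in the span of the $v_i$, whose dimension is at most $N$. This gives $\Delta\le\sqrt\alpha\,\mathbb E\|\sum_iv_iv_i^T\|^{1/2}\le\sqrt{\alpha(\Delta+\|\Sigma\|)}$. Solving for $\Delta$ gives (2). □

The second tool compares a guess $\rho$ with $r$. It is the technical core of the upper bound and is proved in Section III.

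**Lemma II.2** (Threshold Test). *Let $0<\eta\le1/100$, $1\le\rho\le4r$ and $0<\tau\le1$, and let $g\le\lceil\rho\rceil$ be a positive integer. There is a test that, with probability at least 0.9, returns HIGH if $\rho\ge(1+10\eta)r$ and LOW if $\rho\le(1-10\eta)r$. Up to powers of $\ln(\rho/\eta)$, it evaluates $g^2/\tau^2$ features on $\rho/\eta^2$ points and makes*

$$\frac{\rho^2\tau^2}{\eta^{12}}+\frac{\rho g^2}{\tau\eta^4}+\frac1{\eta^6} \tag{3}$$

*kernel evaluations. Up to these logarithms and a factor $\mathrm{poly}(1/\eta)$, its time is $\rho^2\tau^2+\rho g^2/\tau^2$ plus the time to multiply a $(\rho/g)$-by-$(g^2/\tau^2)$ matrix by a $(g^2/\tau^2)$-by-$(\rho/g)$ matrix.*

### A. Main Result

**Theorem II.3.** *Suppose $k$ is a bounded shift-invariant kernel and $K\ge0$. Let $\varepsilon,\delta\in(0,1/2)$. For each cost bound below there is an estimator $\hat\lambda$, which is not given $r$, such that with probability at least $1-\delta$ the cost bound holds and*

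$$\big|\hat\lambda-\|K\|\big|\le\varepsilon\|K\|. \tag{4}$$

*(a) It makes $\tilde O(r^{3/2}/\varepsilon^7)$ evaluations in total.*

*(b) For a prescribed $q\ge1$, it evaluates $\tilde O(q)$ features on $\tilde O(r/\varepsilon^2)$ points and makes $\tilde O\big(r^2/(q\varepsilon^{12})+r\sqrt q/\varepsilon^4+\varepsilon^{-6}\big)$ kernel evaluations.*

*(c) It runs in $\tilde O(r^{1.77})\,\mathrm{poly}(1/\varepsilon)$ time.*

*Proof.* Put $\eta=\varepsilon/100$. We search for $r$ with Lemma II.2. In the $j$th call we take the majority of $O(\ln(j/\delta))$ independent runs, so that the call errs with probability at most $\delta/(2j^2)$ whenever its guess is at most $4r$. When a call does not err, HIGH implies $\rho>(1-10\eta)r$ and LOW implies $\rho<(1+10\eta)r$.

Declare the guess 1 to be LOW, and try $\rho=2,4,8,\dots$ until the first HIGH. Then bisect between a LOW guess $\rho_-$ and a HIGH guess $\rho_+$ until $\rho_+\le(1+\eta)\rho_-$. Every guess is at most twice a LOW guess, so it is at most $4r$ as long as no earlier call has erred. Hence no call errs with probability at least $1-\delta$. In that case there are $O(\ln(r/\varepsilon))$ calls, and

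$$(1-10\eta)r<\rho_+<(1+12\eta)r. \tag{5}$$

Thus $\hat\lambda=n/\rho_+$ satisfies (4).

It remains to choose $\tau$ and $g$ in each call. For (a), take $g=1$ and $\tau=\eta^{5/2}\rho^{-1/4}$. The number of feature evaluations and the first term of (3) both become $\rho^{3/2}/\eta^7$, and the other terms are smaller. For (b), take $g=1$ and $\tau=q^{-1/2}$.

For (c), take $\tau=\rho^{-0.116}$ and $g=\lceil\rho^{0.256}\rceil$. Then $\rho^2\tau^2=\rho^{1.768}$ and $\rho g^2/\tau^2=O(\rho^{1.744})$. All dimensions of the matrix product are $O(\rho^{0.744})$. Two d-by-d matrices can be multiplied in $O(d^{2.376})$ operations [11], and $0.744\times2.376<1.77$. □

### B. Implications of the Main Result

The relative-error corollary of [2] assumes $\|K\|=\Theta(n)$. Since $r\le n$, we obtain one that makes no assumption on $\|K\|$.

**Corollary II.4.** *Fix $\varepsilon$ and $\delta$. For every nonnegative bounded shift-invariant kernel and every set of n points, (4) can be achieved with probability $1-\delta$ from $\tilde O(n^{3/2})$ evaluations, or in $\tilde O(n^{1.77})$ time.*

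Table II compares the general-purpose guarantees. Theorem II.3(a) is at least as good as both bounds for $\|Z\|^2$ whenever $\varepsilon\ge n^{-1/10}$, and at least as good as the submatrix bound whenever $\varepsilon\ge r^{-1/6}$. The submatrix bound follows from Lemma II.1, as in (7) below.

TABLE II. Evaluations for Relative Error ε (Logarithms Omitted)

| Method | Evaluations | Worst case, fixed ε |
|---|---|---|
| $\Vert Z\Vert^2$, analysis of [2] | $nr^2/\varepsilon^2$ | $n^3$ |
| $\Vert Z\Vert^2$, analysis of [4] | $nr/\varepsilon^2$ | $n^2$ |
| Length-squared sampling [7] | $n\Vert K\Vert_F^2/(\varepsilon\Vert K\Vert)^2$ | $n^2$ |
| Uniform principal submatrix | $r^2/\varepsilon^4$ | $n^2$ |
| **Theorem II.3** ($K\ge0$) | $r^{3/2}/\varepsilon^7$ | $n^{3/2}$ |
| **Lower bound**, Theorem IV.1 | $r^{3/2}$ | $n^{3/2}$ |

Two limits of the result should be noted. First, the earlier bounds in Table II allow negative entries and ours does not. The condition $K\ge0$ holds for the Gaussian, Laplacian and Cauchy kernels of [3], for Matérn kernels, and for all their products and mixtures. Second, a particular kernel may admit a faster algorithm. For the Gaussian kernel, Shah, Silwal and Xu [9] obtain time $p\,n^{1.173+o(1)}$ at fixed accuracy, which we do not improve. Section IV shows that evaluations alone cannot give such a bound for general kernels.

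## III. Random Feature-based Threshold Test

This section proves Lemma II.2 using Algorithm 1. Several ingredients are borrowed. Finding large correlations by signed grouping and fast matrix multiplication is due to Valiant [12]; see also [13]. Treating the large entries of a kernel matrix separately appears in [8], [14]. The resolvent criterion (12) is the Birman–Schwinger principle, and evaluating a matrix series by random walks is classical [15]. Steps 4–6 adapt the row and column sampling of Frieze, Kannan and Vempala [16], with a squared-entry rejection step as in [7]. The link between them is Lemma III.2, which represents the resolvent by sparse random vectors.

Set $m=\lceil C\rho\eta^{-2}\ln(\rho/\eta)\rceil$ and $z=m/\rho$. We take the absolute constant $C$ large enough that

$$8\ln(2m^2)/z\le10^{-6}\eta^2. \tag{6}$$

Also set $\gamma=\eta^2/z$, $N=\lceil\rho^2\tau^2/\gamma\rceil$, $s=\lceil3/\eta^2\rceil$ and $t_0=\lceil2\eta^{-1}\ln m\rceil$. Since $z\ge\eta^{-2}$, we have $N\le m^2$.

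---

**Algorithm 1** The Threshold Test

**Input:** data points, guess $\rho$, parameters $\eta,\tau,g$

1: Sample $m$ points uniformly with replacement. Let $G$ be their kernel matrix, which is not computed.

2: Use random features to find all entries of $G$ that are at least $\tau$ (Lemma III.1). Let $A$ hold these entries divided by $z$, with zeros elsewhere. Let $B=G/z-A$.

3: Compute $u=\sum_{t=0}^{t_0-1}A^t\mathbf 1$. If $Au\le u$ fails, return HIGH.

4: Run $N$ trials. A trial draws independent vectors $y,y'$ from Lemma III.2 and accepts with probability $\kappa(y,y')^2/(N\gamma)$, where $\kappa(y,y')=m\,y^TBy'$. Let $(y_1,y_1'),\dots,(y_a,y_a')$ be the accepted pairs.

5: For each $i\le a$, run new trials with $y=y_i$ fixed until $\lceil z\rceil$ of them accept. Let $N_i$ be the number of these trials.

6: Form the a-by-a matrix with entries $\sqrt{N_i}\,\kappa(y_i,y_j')$. Rescale its columns to unit length and call the result $\hat R$.

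7: By power iteration, compute $\hat\nu^2=\gamma\big(\mathbf 1^T(\hat R^T\hat R)^{t_0}\mathbf 1/a\big)^{1/t_0}$. If $a=0$, set $\hat\nu=0$.

**Output:** HIGH if $\hat\nu^2>\eta^2$, and LOW otherwise.

---

### A. Locating the Large Entries

Write $K$ as the Gram matrix of unit vectors $\phi_1,\dots,\phi_n$. Apply Lemma II.1 to the $m$ sampled vectors divided by $\sqrt z$. Here $\|\Sigma\|=m\|K\|/(zn)=\rho/r\le4$. By (6) and Markov's inequality, with probability at least 0.99,

$$\big|\,\|G\|/z-\rho/r\,\big|\le\eta. \tag{7}$$

We condition on this event. Then $\sum_{i,j}G(i,j)\le m\|G\|\le5mz$. Since $G\ge0$, the matrix $A$ has at most $5mz/\tau$ nonzero entries, and

$$0\le B(i,j)\le\tau/z,\qquad\|B\|_F^2\le(\tau/z)\cdot5m=5\rho\tau. \tag{8}$$

Any entry of $B$ can be read with one kernel evaluation.

**Lemma III.1.** *With probability at least 0.97, Step 2 can be carried out with $q_0=O(g^2\tau^{-2}\ln^3m)$ features, $20mzg^2/\tau$ kernel evaluations, and $O(\ln m)$ products of a $\lceil m/g\rceil$-by-$q_0$ matrix with a $q_0$-by-$\lceil m/g\rceil$ matrix.*

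*Proof.* Let $Z\in\mathbb R^{m\times q_0}$ hold the features of the sampled points, divided by $\sqrt{q_0}$. By (1) and Hoeffding's inequality, with probability at least 0.99 all entries of $E=ZZ^T-G$ have magnitude $O(\sqrt{\ln m/q_0})$.

Split the indices into $\lceil m/g\rceil$ groups of size at most $g$, and run $\lceil20\ln m\rceil$ rounds. Each round draws independent uniform $\sigma,\sigma'\in\{\pm1\}^m$ and uses one matrix product to compute, for all groups $I,J$,

$$\Big\langle\sum_{i\in I}\sigma_iZ_{i:},\sum_{j\in J}\sigma_j'Z_{j:}\Big\rangle=\sigma_I^TG_{IJ}\sigma_J'+\sigma_I^TE_{IJ}\sigma_J'. \tag{9}$$

We read the block $G_{IJ}$ if (9) has magnitude at least $\tau/2$ in some round.

Apply Hoeffding's inequality first to $\sigma'$ and then to $\sigma$. With probability at least 0.99, the last term of (9) has magnitude $O(g\ln m)\max_{i,j}|E(i,j)|$ for all blocks and rounds. This is at most $\tau/4$ if the constant in $q_0$ is large enough.

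Suppose $G(i,j)\ge\tau$ with $i\in I$ and $j\in J$, and fix all signs except $\sigma_i,\sigma_j'$. The average of $\sigma_i\sigma_j'\cdot\sigma_I^TG_{IJ}\sigma_J'$ over their four values is $G(i,j)$. So $|\sigma_I^TG_{IJ}\sigma_J'|\ge\tau$ with probability at least 1/4 in each round. With probability at least 0.99 this happens in some round for every such block, and then all of them are read.

Conversely, the entries of any block that is read sum to at least $\tau/4$. Hence at most $20mz/\tau$ blocks are read. □

### B. Sampling from the Resolvent

Suppose Step 3 does not stop the test. Then $u\ge\mathbf 1$, and $P(i,j)=A(i,j)u_j/u_i$ is a nonnegative matrix with row sums at most one. It describes a random walk that is killed with the missing probability. Since $P$ is similar to $A$, we have $\|A\|\le1$. Define

$$F=\sqrt\eta\,\big((1+\eta)I-A\big)^{-1/2}=\sum_{t\ge0}\alpha_tA^t,\qquad\alpha_t=\sqrt{\frac{\eta}{1+\eta}}\binom{2t}{t}(4+4\eta)^{-t}. \tag{10}$$

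Then $F\ge0$ and $(\eta/3)I\preceq F^2\preceq I$. The generating function $\sqrt\eta(1+\eta-x)^{-1/2}$ shows that $(\alpha_t)$ is a probability distribution with mean $1/(2\eta)$.

A *jump* draws $t$ from this distribution and runs the walk for $t$ steps. A jump from $i$ ends at $j$ with probability $Q(i,j)=F(i,j)u_j/u_i$, and it is killed with the remaining probability. Given prefix sums of the nonzero entries in each row of $P$, it takes $O(\eta^{-1}\ln m)$ expected time and no evaluation.

**Lemma III.2.** *With $s$ jumps one can draw a vector $y\ge0$ that has at most $s$ nonzero entries and $\|y\|_1\le1$, and such that $W=m\,\mathbb Eyy^T$ satisfies*

$$W\preceq I,\qquad(1-\eta)F^2\preceq W\preceq(1+\eta)F^2. \tag{11}$$

*Proof.* Draw $j_1$ uniformly from $\{1,\dots,m\}$ and jump from $j_1$. If the jump is killed, put $y=0$. Otherwise let $i$ be its endpoint, and make $s-1$ independent jumps from $i$, with endpoints $j_2,\dots,j_s$. Let $\xi_t=e_{j_t}/u_{j_t}$, where $e_j$ is the $j$th basis vector, and let $\xi_t=0$ for a killed jump. Put

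$$y=\frac{\sum_{t=1}^s\xi_t}{\sqrt{s\sum_{t=1}^s\|\xi_t\|^2}}.$$

The Cauchy–Schwarz inequality gives $\|y\|_1\le1$.

Let $\mathbb E_i$ denote expectation when all of $\xi_1,\dots,\xi_s$ come from independent jumps from $i$, with $y=0$ if all are killed. Since $F$ is symmetric, $Q(j,i)=u_i^2Q(i,j)/u_j^2$. Reversing the first jump therefore gives

$$W=\sum_iu_i^2\,\mathbb E_i\big[\|\xi_1\|^2yy^T\big]=\sum_iu_i^2\,\mathbb E_i\Big[\frac1{s^2}\Big(\sum_t\xi_t\Big)\Big(\sum_t\xi_t\Big)^T\Big],$$

where the second equality replaces $\|\xi_1\|^2$ with $s^{-1}\sum_t\|\xi_t\|^2$ by exchangeability. Now $\mathbb E_i\xi_t=F_{:i}/u_i$, and $u_i^2\,\mathbb E_i\xi_t\xi_t^T$ is diagonal with $j$th entry $Q(j,i)$. Hence

$$W=(1-1/s)F^2+\frac1s\,\mathrm{diag}(Q\mathbf 1).$$

Both claims follow from $0\le Q\mathbf 1\le\mathbf 1$, $F^2\preceq I$ and $I/s\preceq\eta F^2$. □

Let $\mu=\|FBF\|$. Since $FBF\ge0$, we have $\mu=\lambda_1(FBF)$. So for every $t>0$,

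$$\mu\le t\eta\iff B/t\preceq(1+\eta)I-A\iff\|A+B/t\|\le1+\eta. \tag{12}$$

Let $M=W^{1/2}BW^{1/2}$ and $\nu=\|M\|$. Then $M=X^T(FBF)X$ with $X=F^{-1}W^{1/2}$. By (11), the squared singular values of $X$ lie in $[1-\eta,1+\eta]$. Thus

$$(1-\eta)\mu\le\nu\le(1+\eta)\mu. \tag{13}$$

### C. Measuring the Small Entries

**Lemma III.3.** *Let $\nu_*=\max(\nu,\eta)$. With probability at least 0.97, Steps 4–7 give $|\hat\nu^2-\nu^2|\le4\eta\nu_*^2$. Moreover, $\mathbb Ea\le5\rho\tau/\gamma$ and $\mathbb E\sum_iN_i\le N\lceil z\rceil$.*

*Proof.* By (8) and $\|y\|_1\le1$, we have $0\le\kappa\le\rho\tau$, so the acceptance probability is at most one. Let $v(y)=\sqrt m\,W^{1/2}By$ and $h(y)=\|v(y)\|^2$. The definition of $W$ gives

$$\mathbb E_{y'}\big[\kappa(y,y')\kappa(\tilde y,y')\big]=\langle v(y),v(\tilde y)\rangle,\qquad\mathbb E\,v(y)v(y)^T=M^2. \tag{14}$$

Given $y$, a trial thus accepts with probability $h(y)/(N\gamma)$. Also $\mathbb Eh=\|M\|_F^2\le\|B\|_F^2\le5\rho\tau$, which bounds $\mathbb Ea$. An accepted $y$ needs $\lceil z\rceil N\gamma/h(y)$ trials in Step 5 on average. So each trial of Step 4 causes at most $\lceil z\rceil$ further trials in expectation, which bounds $\mathbb E\sum_iN_i$.

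We now bound three sources of error.

*Rows.* Associate with each trial of Step 4 the vector $\sqrt{\gamma/h(y)}\,v(y)$ if it accepts, and zero otherwise. These $N$ vectors are independent with squared norms at most $\gamma$, and their second moments sum to $M^2$. The nonzero ones have Gram matrix

$$\Gamma(i,j)=\gamma\,\frac{\langle v(y_i),v(y_j)\rangle}{\sqrt{h(y_i)h(y_j)}}.$$

By (6), Lemma II.1 applies with $\alpha\le10^{-6}\eta^4$. Markov's inequality gives $|\,\|\Gamma\|-\nu^2|\le0.2\eta\nu_*^2$ with probability at least 0.99. If $a=0$, we read $\|\Gamma\|=0$ and are done.

*Columns.* Condition on which trials accept and on $y_1,\dots,y_a$. Define $c(y')\in\mathbb R^a$ by $c_i(y')=\kappa(y_i,y')/\sqrt{h(y_i)}$. By (14), $\Gamma=\gamma\,\mathbb E\,c(y')c(y')^T$. The accepted partners $y_j'$ are conditionally independent, and $y_j'$ has density $c_j(y')^2$ with respect to the law of $y'$. Let $R$ have columns $c(y_j')/\|c(y_j')\|$. Then

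$$\gamma\,\mathbb ERR^T=\gamma\,\mathbb E_{y'}\Big[\sum_jc_j^2\,\frac{cc^T}{\|c\|^2}\Big]=\Gamma,$$

where the integrand is zero if $c=0$. Applying Lemma II.1 to the columns of $\sqrt\gamma R$ gives $|\gamma\|R\|^2-\|\Gamma\||\le0.2\eta\max(\|\Gamma\|,\eta^2)$ with probability at least 0.99. Together with the row bound,

$$\big|\gamma\|R\|^2-\nu^2\big|\le0.5\eta\nu_*^2. \tag{15}$$

*Normalization.* Put $\hat h_i=N\gamma\lceil z\rceil/N_i$. By the Chernoff bound, $\hat h_i/h(y_i)\in[1-\eta,1+\eta]$ except with probability $2e^{-\eta^2z/4}$. By (6) and $a\le m^2$, this holds for all $i$ with probability at least 0.99. Replacing each $h(y_i)$ with $\hat h_i$ in the definition of $R$ yields $\hat R$. Hence $\hat R=D_1RD_2$ for positive diagonal matrices, where the diagonal entries of $D_1^{-2}$ and $D_2^2$ lie in $[1-\eta,1+\eta]$. It follows that

$$\frac{1-\eta}{1+\eta}\le\frac{\|\hat R\|^2}{\|R\|^2}\le\frac{1+\eta}{1-\eta}. \tag{16}$$

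Finally, $\hat R^T\hat R$ has a nonnegative unit top eigenvector, whose inner product with $\mathbf 1$ is at least one. So $\hat\nu^2/(\gamma\|\hat R\|^2)$ lies in $[a^{-1/t_0},1]\subseteq[1-\eta,1]$. Combining this with (15) and (16) proves the lemma. □

*Proof of Lemma II.2.* Assume the events in (7) and in Lemmas III.1 and III.3.

Suppose $\rho\le(1-10\eta)r$, and put $t=1-9\eta$. By (7), $\|A\|\le\|A+B\|\le t$. Hence $\|A^{t_0}\mathbf 1\|\le\sqrt m\,e^{-\eta t_0}\le1$ and $Au=u-\mathbf 1+A^{t_0}\mathbf 1\le u$, so Step 3 does not stop the test. Since $0\le A+B/t\le(A+B)/t$, we have $\|A+B/t\|\le1$. By (12) and (13), $\nu\le(1+\eta)t\eta\le(1-8\eta)\eta$. Lemma III.3 then gives $\hat\nu^2<\eta^2$, and the output is LOW.

Suppose $\rho\ge(1+10\eta)r$. If Step 3 stops the test, the output is correct. Otherwise put $t=1+7\eta$. Since $A+B/t\ge(A+B)/t$, we have $\|A+B/t\|\ge(1+9\eta)/t>1+\eta$. By (12) and (13), $\nu\ge(1-\eta)t\eta\ge(1+5\eta)\eta$. Then $\hat\nu^2\ge(1-4\eta)\nu^2>\eta^2$, and the output is HIGH.

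For the cost we omit logarithms. Lemma III.1 accounts for the features and for the second term of (3). Steps 4–6 compute $N+\sum_iN_i+a^2$ values of $\kappa$, each from at most $s^2=O(\eta^{-4})$ kernel evaluations. With probability at least 0.97, each of $a$, $\sum_iN_i$ and the time spent on jumps is at most 100 times its expectation. Then $a^2=O(\rho^2\tau^2/\eta^8)$ and $N+\sum_iN_i=O(\rho^2\tau^2/\eta^6+\eta^{-2})$, which gives (3).

The group sums in Step 2 take $O(mq_0)$ time per round, Step 3 takes $O(t_0mz/\tau)$ time, and Step 7 takes $O(t_0a^2)$ time. These are within the stated time bound. We stop the test with an arbitrary answer if it would exceed a stated bound. The failure probabilities sum to at most 0.1. □

## IV. Lower Bound

We consider randomized adaptive algorithms that learn about the kernel only through feature and kernel evaluations. They may know the data points, and their computation is unrestricted. Every method in Table II is of this kind.

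**Theorem IV.1.** *There is a constant $c_0>0$ such that the following holds for all large integers $r_0$, all multiples $n$ of $2r_0$ and all integers $1\le q\le\sqrt{r_0}$. No algorithm that makes at most $c_0r_0q/\ln r_0$ feature evaluations and at most $c_0r_0^2/q$ kernel evaluations achieves relative error 1/20 with probability 2/3 on all n-point instances with $K\ge0$ and $r_0\le r\le2r_0$.*

Taking $q=\lfloor\sqrt{r_0}\rfloor$ shows that $\Omega(r^{3/2}/\ln r)$ evaluations are necessary. For fixed $\varepsilon\le 1/20$ and every $q\le\sqrt r$, the theorem also matches, up to logarithms, the $\tilde O(rq)$ feature evaluations and $\tilde O(r^2/q)$ kernel evaluations of Theorem II.3(b).

*Proof.* We hide a star with $q$ leaves in an identity matrix.

*Instances.* Take the basis vectors of $\mathbb R^{2r_0}$, each repeated $n/(2r_0)$ times. Call $r_0$ of them centers and the others leaves. Given a random $\sigma\in\{\pm1\}^{2r_0}$, let $w=\pm\frac\pi2(\mathbf 1-\sigma)$ with an independent uniform sign. The resulting shift-invariant kernel has $k(e_i,e_j)=\mathbb E\sigma_i\sigma_j$ and $f(e_i)=\sigma_i\sqrt2\cos b$. So evaluating the $l$th feature reveals no more than its phase and one coordinate of an independent copy $\sigma^{(l)}$ of $\sigma$.

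In the null instance, $\sigma$ is uniform and $\|K\|=n/(2r_0)$. For the alternatives, fix $q$ disjoint blocks of $\beta=\lfloor r_0/q\rfloor$ leaves. Choose a center $c$ and a set $S$ with one leaf from each block. All signs other than $\sigma_c$ remain independent and uniform, and given them $\sigma_c$ has mean

$$\psi_S(\sigma)=\frac12\sin\Big(\frac1{\sqrt q}\sum_{j\in S}\sigma_j\Big).$$

The only nonzero kernel values between distinct points are then

$$k(e_c,e_j)=\tfrac12\sin(q^{-1/2})\cos^{q-1}(q^{-1/2}),\qquad j\in S.$$

Since $\sqrt q\sin(q^{-1/2})\ge5/6$ and $\cos^{q-1}(q^{-1/2})\ge1/2$, these values lie in $[0.2/\sqrt q,\,0.5/\sqrt q]$. So $K\ge0$, and $\|K\|$ is between 1.2 and 1.5 times its null value. All these instances have $r_0\le r\le2r_0$. An algorithm contradicting the theorem would tell the null from each alternative with probability 2/3.

*Simulation.* Put $D=\lfloor100c_0q/\ln r_0\rfloor$ and $D'=100c_0r_0/q$. By averaging, there is a center $c$ such that, with probability at least 0.98 under the null, the algorithm makes at most $D$ feature evaluations at $c$ and at most $D'$ kernel evaluations between $c$ and a leaf. Fix this $c$.

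Simulate the algorithm, answering every kernel evaluation as in the null instance. Stop before it exceeds one of these two limits or its overall budget. By numbering features in order of first use, we may assume that only the first $r_0^2$ are used. Let $\Xi$ consist of the algorithm's coins, the phases, and all signs of these features except those at $c$. After padding, the simulation reads exactly $D$ labels $Y_t=\sigma_c^{(l_t)}$. The indices $l_t$ are distinct, and each is determined by $\Xi$ and the earlier labels. Let $J$ be the set of leaves paired with $c$ in kernel evaluations, so $|J|\le D'$.

Let $P_0$ and $P_S$ be the laws of $(\Xi,Y)$ under the null and the alternative. Let $\bar P$ refer to the alternative with a uniformly random $S$. The law of $\Xi$ is the same in all cases. We will show that

$$\bar P(J\cap S\ne\emptyset)\le0.1,\qquad\mathrm{TV}(\bar P,P_0)\le0.1, \tag{17}$$

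where the total variation distance is between the laws of $(\Xi,Y)$. Under $P_0$, the simulation finishes and reports the null with probability at least $2/3-0.02$. Under an alternative, it agrees with the true run unless $J$ meets $S$. So (17) implies that the true run reports the null with probability at least $2/3-0.22>1/3$ for some $S$, a contradiction.

*No leaf becomes likely.* This step follows the composition argument from differential privacy [17]. If $S$ and $S'$ differ in one block, then $|\psi_S-\psi_{S'}|\le1/\sqrt q$, and both functions are bounded by 1/2. Each label therefore adds to $\ln(dP_S/dP_{S'})$ a term of magnitude at most $2/\sqrt q$. Under $P_S$, the conditional mean of this term is at most $(\psi_S-\psi_{S'})^2/(1-\psi_{S'}^2)\le4/(3q)$.

For small $c_0$, these means sum to at most 0.1. By the Azuma–Hoeffding inequality, the likelihood ratio exceeds 2 with $P_S$-probability at most $e^{-q/(32D)}\le r_0^{-4}$. (If $D=0$, the ratio is 1.) Hence $P_S(\mathcal E)\le2P_{S'}(\mathcal E)+r_0^{-4}$ for every event $\mathcal E$ determined by $(\Xi,Y)$. For a leaf $j$ in a block, average over $S\ni j$ and over the sets $S'$ obtained by resampling that block. This gives

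$$\bar P(\mathcal E\mid j\in S)\le2\bar P(\mathcal E)+r_0^{-4}. \tag{18}$$

Let $\pi_t(j)=\bar P(j\in S\mid\Xi,Y_1,\dots,Y_t)$ and take $\mathcal E=\{\pi_t(j)>3/\beta\}$. Bayes' rule gives $\bar P(\mathcal E\mid j\in S)\ge3\bar P(\mathcal E)$, so (18) implies $\bar P(\mathcal E)\le r_0^{-4}$. By a union bound, with probability at least $1-r_0^{-2}$,

$$\pi_t(j)\le3/\beta\quad\text{for all leaves }j\text{ and all }0\le t\le D. \tag{19}$$

Since $J$ is determined by $(\Xi,Y)$, we obtain $\bar P(J\cap S\ne\emptyset)\le3D'/\beta+r_0^{-2}\le600c_0+r_0^{-2}$. This proves the first part of (17).

*The labels look uniform.* Under $\bar P$, given $\Xi$ and the earlier labels, $Y_t$ has mean

$$\mu_t=\sum_S\Pi_{t-1}(S)\,\psi_S(\sigma^{(l_t)}),\qquad\Pi_{t-1}(S)\propto\prod_{i<t}\big(1+Y_i\psi_S(\sigma^{(l_i)})\big). \tag{20}$$

Here $\Pi_{t-1}$ is the posterior of $S$, whose marginals are $\pi_{t-1}(j)$. By the chain rule, $\mathrm{KL}(\bar P\|P_0)\le\bar{\mathbb E}\sum_t\mu_t^2$. We may assume $D\ge1$.

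To handle adaptivity, fix any deterministic sequence $(l_1,Y_1,\dots,l_D,Y_D)$ with distinct indices, and view (20) as a function of the leaf signs. Given the earlier sign vectors, $\mu_t$ is an odd function of the uniform leaf signs of $\sigma^{(l_t)}$. Flipping leaf $j$ changes it by at most $\pi_{t-1}(j)/\sqrt q$. Put $V_t=\sum_j\pi_{t-1}(j)^2/q$. McDiarmid's inequality gives the conditional bound $\Pr\{\mu_t^2\ge xV_t\}\le2e^{-2x}$, so the conditional expectation of $e^{\mu_t^2/V_t}$ is at most 3. Hence $\mathbb E\exp(\sum_t\mu_t^2/V_t)\le3^D$.

There are at most $(2r_0^2)^D$ such sequences. With probability at least $1-r_0^{-2}$, all of them, including the realized one, satisfy

$$\sum_t\mu_t^2/V_t\le D\ln(6r_0^2)+2\ln r_0\le5D\ln r_0.$$

Since $\sum_j\pi_{t-1}(j)=q$, the event (19) implies $V_t\le3/\beta$. Outside these two events we use $\mu_t^2\le1$. As $\beta\ge r_0/(2q)$ and $q^2\le r_0$,

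$$\mathrm{KL}(\bar P\|P_0)\le\frac{15D\ln r_0}{\beta}+\frac{2D}{r_0^2}\le3000c_0+\frac2{r_0}.$$

For small $c_0$ and large $r_0$, Pinsker's inequality proves the second part of (17). □

## V. Conclusion and Future Work

This paper determines, up to logarithms, how many evaluations are needed to estimate the spectral norm of a nonnegative shift-invariant kernel matrix to a small fixed relative error. The answer is $r^{3/2}$, where $r=n/\|K\|$, compared with $nr$ for the norm of a random feature matrix and $r^2$ for a random principal submatrix. The same approach gives a running time of $\tilde O(r^{1.77})$, which is subquadratic on every input.

Three questions remain open. The first is whether the running time can match the evaluation count. The second is the best dependence on $\varepsilon$. We have optimized neither this dependence nor the constants, and we make no claim of practical speed. The third is whether subquadratic cost is possible when $K$ has negative entries, since both (8) and (12) rely on nonnegativity.
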